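# A Sharp Confidence Level for Convexity of Value-at-Risk on Long Portfolios of Lognormal Assets with Network Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of the probability that a long-only portfolio of correlated lognormal assets reaches a target. The log-returns are assumed to have nonnegative partial correlations and a minimum-variance portfolio without short positions. Let σ be their largest standard deviation and Φ the standard normal distribution function. We prove that Value-at-Risk is convex in the portfolio weights at every confidence level not below Φ(σ), whatever the number of assets and the condition number of the covariance matrix. This level is the best possible for the class, and convexity can fail at any prescribed level if either covariance assumption is dropped. Under linear constraints, a stationary portfolio with success probability at least Φ(σ) is therefore globally optimal. The proof combines gamma convolutions, hyperbolic polynomials and a reduction of electrical networks to paths.

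**Key words:** chance constraints, portfolio optimization, lognormal distribution, Value-at-Risk, global optimality.

## 1. Introduction

A basic problem of financial planning is to make the chance of reaching a target $R>0$ as large as possible:

$$F(x)=P(S_x\ge R)\to\max_{x\in X},\qquad S_x=\sum_{i=1}^n x_iY_i,\quad Y_i=e^{\xi_i}.\tag{1}$$

Here $\xi\sim N(\mu,\Sigma)$, the matrix $\Sigma$ is nonsingular, and

$$X=\{x\mid Ax=b,\ x\ge0\}\tag{2}$$

is nonempty, bounded and does not contain the origin. Sakalauskas (2004) treats (1) by a Monte-Carlo method of feasible directions, terminated by a statistical test of stationarity. The investor needs a global maximum, so one has to know when stationarity is enough.

This is a question about the $\alpha$-quantile $q_\alpha(x)$ of $S_x$. The Value-at-Risk at confidence level $1-\alpha$ is $-q_\alpha(x)$, up to a linear term, and $\{F\ge1-\alpha\}=\{q_\alpha\ge R\}$. Both are convex when $q_\alpha$ is concave.

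Concavity holds for $\alpha\le1/2$ when returns are normal (Kataoka, 1963) or symmetric and log-concave (Lagoa *et al.*, 2005). Convexity of chance constraints at high levels is known for several separable, elliptical and normal-mixture models (Henrion and Strugarek, 2008; van Ackooij and Malick, 2019; Zhang and Lisser, 2025). Lognormal returns are neither symmetric nor log-concave, and the portfolio problem is usually handled by convex or sample approximations (Nemirovski and Shapiro, 2006; Pagnoncelli *et al.*, 2009). The closest work is that of Gach and Hochgerner (2026), who study the asymptotic shape of lognormal quantile surfaces and obtain concavity and convexity in the tails. We give an explicit sharp level for a class of correlated markets of full dimension. For small volatilities this level is close to one half.

We use the theory of generalized gamma convolutions. Thorin (1977) showed that this class contains the lognormal law, and Bondesson (2015) showed that it is closed under independent products. The role of modes in comparing gamma sums is known from Bock *et al.* (1987) and Yu (2017). Correlation requires two further ideas. First, the joint Laplace transform of $Y$ is approximated by negative powers of hyperbolic polynomials, so that the scales in the gamma representation of $S_x$ behave like eigenvalues of a matrix depending linearly on $x$. Second, an extremal argument reduces a general network of dependences to a Brownian path.

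Section 2 states the results, Section 3 derives a termination certificate, and Section 4 shows that the assumptions are needed. The main proofs are collected in the Appendix.

## 2. Market Model and Convexity Analysis

Put $\sigma_i^2=\Sigma_{ii}$ and $\sigma=\max_i\sigma_i$. We call $\Sigma$ a *network covariance*, and write $\Sigma\in\mathcal N_n$, if $Q=\Sigma^{-1}$ satisfies

$$Q_{ij}\le0\quad(i\ne j),\qquad \sum_jQ_{ij}\ge0\quad(1\le i\le n).\tag{3}$$

The first condition says that partial correlations are nonnegative. The second says that the minimum-variance portfolio of log-returns, which is proportional to $Q\mathbf 1$, has no short position. With the convention $\xi_0=0$, condition (3) means that

$$\xi^TQ\xi=\sum_{0\le i<j\le n}c_{ij}(\xi_i-\xi_j)^2,\qquad c_{ij}=c_{ji}\ge0,\tag{4}$$

so $\Sigma$ is the Green function of a grounded electrical network with conductances $c_{ij}$.

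Integrating out $\xi_k$ replaces $c_{ij}$ by $c_{ij}+c_{ik}c_{jk}/Q_{kk}$. Subvectors therefore inherit (3). The class has $n(n+1)/2$ free parameters and includes:

- sums of independent market, sector, subsector and individual factors, with unit loadings and arbitrary variances;
- equal volatilities with a common correlation in $[0,1)$;
- a Brownian motion or a stationary Ornstein–Uhlenbeck process observed at several dates.

**Theorem 1.** *Let $\Sigma\in\mathcal N_n$ and $\mu\in\mathbb R^n$. If $0<\alpha\le\Phi(-\sigma)$, then $q_\alpha$ is concave on $\mathbb R^n_+$.*

For $\sigma=0.2$ this covers all confidence levels from 58% upwards. The 99% level is covered whenever $\sigma\le2.32$.

We shall show that $q_\alpha$ is locally concave wherever it lies below the mode of $S_x$. The explicit level then comes from the following inequality, which is an equality for the most volatile single asset.

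**Theorem 2.** *Let $\Sigma\in\mathcal N_n$, $x\ge0$ and $x\neq0$. Then $S_x$ is unimodal with a unique mode $m_x$, and*

$$P(S_x\le m_x)\ge\Phi(-\sigma).$$

Let us see that Theorem 1 is sharp. For any nonsingular $\Sigma$ and small $\tau>0$, write $\xi=\xi'+\sqrt\tau\,\zeta\mathbf 1$, where $\zeta$ is standard normal and independent of the Gaussian vector $\xi'$. With $Y'_i=e^{\xi'_i}$,

$$P(S_x\le q)=E\,\Phi\Big(\frac{\log q-\log (x\cdot Y')}{\sqrt\tau}\Big).\tag{5}$$

Hence the density $p$ of $S_x$ is positive and analytic on $(0,\infty)$, and $q_\alpha$ is smooth on $\mathbb R^n_+\setminus\{0\}$, up to the boundary. The first two $x$-derivatives of (5) are $-pE(Y\mid S_x=q)$ and $\partial_q[pE(YY^T\mid S_x=q)]$. Implicit differentiation gives the formulas of Gourieroux *et al.* (2000): at $q=q_\alpha(x)$,

$$\nabla q_\alpha=E(Y\mid S_x=q),\qquad \nabla^2q_\alpha=-\frac1{p}\,\frac{d}{dq}\big[p\operatorname{Cov}(Y\mid S_x=q)\big].\tag{6}$$

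They hold for weighted sums of independent gamma variables as well.

At $x=e_i$ and for $j\ne i$, the variance $\operatorname{Var}(Y_j\mid Y_i=q)$ is a positive multiple of $q^{2\Sigma_{ij}/\sigma_i^2}$. Also $qp'/p=r/\sigma_i-1$, where $r=\Phi^{-1}(1-\alpha)$. Thus concavity of $q_\alpha$ requires

$$\Phi^{-1}(1-\alpha)\ \ge\ \max_{i\ne j}\big(\sigma_i-2\Sigma_{ij}/\sigma_i\big).\tag{7}$$

If a most volatile asset is independent of at least one other asset, the condition of Theorem 1 is therefore necessary and sufficient. For other matrices in $\mathcal N_n$, (7) and Theorem 1 bracket the exact threshold, which we do not determine.

## 3. Termination Procedure

The gradient at a single point now bounds the distance from global optimality. Define

$$\Delta(x)=\max_{y\in X}\frac{(y-x)\cdot\nabla F(x)}{x\cdot\nabla F(x)}.\tag{8}$$

**Corollary.** *Let $\Sigma\in\mathcal N_n$, $x\in X$ and $F(x)\ge\Phi(\sigma)$. Then*

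$$P\big(S_y\ge(1+\Delta(x))R\big)\le F(x)\qquad\text{for all }y\in X.$$

*In particular, if $x$ is stationary for* (1), *it is a global maximizer.*

*Proof.* Take $\alpha=1-F(x)$, so that $q_\alpha(x)=R$. Then $\nabla F(x)=p(R)\nabla q_\alpha(x)$, and homogeneity gives $x\cdot\nabla q_\alpha(x)=R$. By Theorem 1,

$$q_\alpha(y)\le R+(y-x)\cdot\nabla q_\alpha(x)\le(1+\Delta(x))R.$$

This proves the inequality. Stationarity means that $\Delta(x)=0$. ∎

Formula (5) and its derivative supply unbiased Monte-Carlo estimators of $F$ and $\nabla F$ with all moments finite. A search can thus be stopped when a fresh sample supports the two inequalities $F(x)\ge\Phi(\sigma)$ and $\Delta(x)\le\delta$. If they hold, no feasible portfolio reaches the target $(1+\delta)R$ with probability greater than $F(x)$.

## 4. Counterexamples

Neither condition in (3) can be removed, even for small volatilities. Fix any $\alpha\in(0,1)$ and $\varepsilon>0$. With independent standard normal $\zeta_i$ and small $\eta>0$, put

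$$\xi_1=\varepsilon\zeta_1,\qquad \xi_2=\xi_1+\varepsilon\eta\zeta_2,\qquad \xi_3=2\xi_2+\varepsilon\eta^2\zeta_3 .$$

The matrix $Q$ is tridiagonal with nonpositive off-diagonal entries, but its third row sum is negative. Take $x=e_1$ and $D=Y_3-2\theta Y_2$. Then $(\varepsilon\eta)^{-2}\operatorname{Var}(D\mid Y_1=q)$ is a polynomial in $q$ whose coefficients converge, as $\eta\to0$, to those of $4q^2(q-\theta)^2$.

For $\theta$ slightly above $q_\alpha(e_1)$, the function $p(q)q^2(q-\theta)^2$ has a negative derivative at $q_\alpha(e_1)$. By (6), $q_\alpha$ is not concave when $\eta$ is small.

Next, adjoin $\xi_4=0$ and add a common independent term $\sqrt\tau\,\zeta$ to all four log-returns. The new covariance is nonsingular, has positive entries, and satisfies $Q\mathbf 1=e_4/\tau\ge0$. A strict violation of concavity persists for small $\tau$. So positive correlations together with the row-sum condition do not suffice either.

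For the volatilities in the example of Sakalauskas (2004), $\Phi(\sigma)=\Phi(0.7439)\approx77.2\%$, below the reported success probability of 84.29%. The two assets retained in the final portfolio satisfy (3). The full four-asset matrix has a small negative correlation and is not covered.

## 5. Conclusion

For long portfolios in lognormal markets with network covariance, Value-at-Risk is convex from the confidence level $\Phi(\sigma)$ onwards, and no lower level works for the whole class. In this range, a test of stationarity for (1) is also a test of global optimality.

## Appendix

Let $\Gamma_a$ denote a gamma variable of shape $a$ and scale 1. Gamma variables appearing in a sum are independent. A *gamma sum* is a finite sum $\sum_jb_j\Gamma_{a_j}$ with $b_j>0$. A *generalized gamma convolution* (GGC) is a weak limit of gamma sums (Bondesson, 1992).

Every GGC is unimodal (Yamazato, 1978). Its mode $m$ is unique if its density is analytic on $(0,\infty)$. This holds for gamma sums and for positive variables having an independent nondegenerate lognormal factor. For such a GGC $Z$, put

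$$J(Z)=P(Z\le m).$$

The functional $J$ is scale invariant, and it equals $\Phi(-s)$ for a lognormal variable of log-variance $s^2$.

It is also continuous under weak convergence among these laws. Indeed, convexity of the distribution functions to the left of the modes, and concavity to the right, pass to the limit. Hence the modes converge, while the distribution functions converge uniformly.

**Lemma 1.** *Let $q(b)$ be the $\alpha$-quantile of $Z=\sum_jb_j\Gamma_{a_j}$. At any $b>0$ with $J(Z)\ge\alpha>0$:*

A) *the Hessian of $q(b)$ is negative semidefinite;*

B) *$a_j^{-1}\partial q/\partial b_j\le a_k^{-1}\partial q/\partial b_k$ whenever $b_j\ge b_k$.*

*Proof.* Put $\beta_j=1/b_j$, $A=\sum a_j$ and $T_j=b_j\Gamma_{a_j}$. Let $p$ be the density of $Z$, and define

$$l=p'/p,\qquad w=E(T\mid Z=q),\qquad C=\operatorname{Cov}(T\mid Z=q).$$

Primes denote derivatives in $q$. Comparison of Laplace transforms gives

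$$p(q)w_j(q)=a_j\int_0^qe^{-\beta_js}p(q-s)\,ds.\tag{1A}$$

By (6), $a_j^{-1}\partial q/\partial b_j=Ep(q-b_j\Gamma_1)/p(q)$. Since $p$ increases up to the mode $m$, this proves B.

Differentiating (1A) and using $\sum w_j=q$, we obtain

$$w_j'=a_j-(\beta_j+l)w_j,\qquad ql=A-1-\beta\cdot w,\tag{2A}$$

$$w_j''=-(\beta_j+l)w_j'-l'w_j,\qquad ql'=-l-\beta\cdot w'.\tag{3A}$$

Given $Z=q$, the vector $T/q$ has the Dirichlet$(a)$ law reweighted by $e^{-q\beta\cdot t}$. So as $q\to0$, we have $w'\to a/A$, and $C'/(2q)$ tends to the Dirichlet covariance, which is positive definite on $\mathbf 1^\perp$.

On $(0,m]$ we have $l\ge0$. As long as $w'\ge0$, (3A) and $\sum w_j'=1$ give $l'<0$. At a first zero of some $w_j'$ we would then have $w_j''>0$, which is impossible. Thus $w'>0$ and $l'<0$ on $(0,m]$.

Next, $\partial w_j/\partial\beta_k=-C_{jk}$ and $\partial l/\partial\beta_k=-w_k'$. Differentiating (2A) in $\beta$ gives

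$$C'=\operatorname{diag}(w)-ww'^T-\Lambda C,\qquad \Lambda=\operatorname{diag}(\beta_j+l).$$

Differentiate once more in $q$. The identities $\mathbf 1^TC=\mathbf 1^TC''=0$ yield $qw''^T=-\mathbf 1^T\Lambda C'$, and hence

$$C''=\big[\operatorname{diag}(w')-w'w'^T-l'C\big]-\big(I-w\mathbf 1^T/q\big)\Lambda C'.$$

The bracket is positive definite on $\mathbf 1^\perp$, because $w'$ is a strictly positive probability vector.

Suppose that $C'$ first loses positive definiteness on $\mathbf 1^\perp$ at some $q\le m$. There $C'v=0$ for a nonzero $v\perp\mathbf 1$, and $v^TC''v\le0$. The last display gives $v^TC''v>0$, a contradiction. Therefore $(pC)'=p(lC+C')\succeq0$ on $(0,m]$, and A follows from (6). ∎

**Lemma 2.** A) *If a GGC has a positive analytic density $p$ on $(0,\infty)$ and mode $m>0$, then $p''(m)<0$.*

B) *Let $\sum a_j>3$. If the positive sequences $\beta_j$ and $\tilde\beta_j/\beta_j$ are nondecreasing, then*

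$$J\Big(\sum_j\Gamma_{a_j}/\tilde\beta_j\Big)\le J\Big(\sum_j\Gamma_{a_j}/\beta_j\Big).$$

*Proof.* We first show that, for every $\omega>0$,

$$p''+\omega^2p\ \text{ changes sign at most twice.}\tag{4A}$$

We use the factorization employed by Simon (2015) and Kwaśnicki (2020) for bell-shaped densities. A gamma sum has Laplace transform

$$\exp\Big(-\int_0^\infty\Big(\frac1s-\frac1{s+\lambda}\Big)U(s)\,ds\Big),\qquad U(s)=\sum_{\beta_j\le s}a_j.$$

The integer part of $U$ gives a finite sum of independent exponential variables. The fractional part takes values in $[0,1]$, so it gives a mixture of exponential laws (Sato, 1999, Section 51). A possible atom at zero can be approximated by exponential laws. We may thus suppose that the mixture has a density $f$ which is convex and decreasing on $(0,\infty)$.

For $\varepsilon\omega\le1$, the function

$$f(s)-(2-\varepsilon^2\omega^2)f(s-\varepsilon)+f(s-2\varepsilon)$$

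is nonnegative on $(0,\varepsilon)$, nonpositive on $(\varepsilon,2\varepsilon)$, and nonnegative afterwards. By Rolle's theorem, convolution with an exponential density does not increase the number of sign changes. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. A bound on sign changes passes to continuous distributional limits. This proves (4A) for gamma sums and then for the laws in A.

Suppose that $p''(m)=0$. The function $p''$ takes negative values on both sides of $m$, and a positive value further to the right. For small $\omega$, the function in (4A) then has the signs $-,+,-,+$. This contradiction proves A.

For B, interpolate $\log\beta_j$ linearly. The rates stay ordered, and the velocities $v_j=\log(\tilde\beta_j/\beta_j)$ are nondecreasing in $j$. At any point of the interpolation put

$$k_v(s)=\sum_j v_ja_je^{-\beta_js},\qquad \omega^2=-p''(m)/p(m),\qquad u=p''+\omega^2p.$$

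By (1A), the distribution function changes at the rate $k_v*p$. Hence

$$\dot m=-(k_v*p'')(m)/p''(m),\qquad \dot J=\omega^{-2}(k_v*u)(m).$$

Scale invariance of $J$ gives $(k_{\mathbf 1}*u)(m)=0$.

We have $u>0$ near zero and $u(m)=0$. There are no points $q_1<q_2<m$ with $u(q_1)<0<u(q_2)$, since a slight decrease of $\omega$ would then produce the signs $+,-,+,-$. So for some $s_0$, the function $u(m-s)$ is nonpositive for $s<s_0$ and nonnegative for $s>s_0$.

The ratio $\rho=k_v/k_{\mathbf 1}$ is nonincreasing, because its derivative is minus a covariance of the similarly ordered sequences $v_j$ and $\beta_j$. Therefore

$$\omega^2\dot J=\int_0^m\big(\rho(s)-\rho(s_0)\big)k_{\mathbf 1}(s)\,u(m-s)\,ds\le0.\qquad∎$$

**Lemma 3.** *Let $Z>0$ be a GGC, let $V$ be an independent nondegenerate lognormal variable, and let $c\ge0$. Then $VZ$ and $V(c+Z)$ are GGCs, and $J(V(c+Z))\ge J(VZ)$.*

*Proof.* Assume that $\log V\sim N(0,t)$. We realize multiplication by $V$ as a diffusion with repulsion of the logarithmic rates, in the manner of Dyson (1962).

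Let $A>3$. To a nondecreasing function $y$ on $(0,A)$ with $e^{-y}$ integrable, associate the GGC $Z_y$ defined by

$$L(z)=E\exp(-e^zZ_y)=e^{-\psi(z)},\qquad \psi(z)=\int_0^A\chi(z-y(a))\,da,\qquad \chi(z)=\log(1+e^z).$$

Write $y\preceq\tilde y$ if $\tilde y-y$ is nondecreasing. We claim that

$$y\preceq\tilde y\quad\Longrightarrow\quad J(VZ_{\tilde y})\le J(VZ_y).\tag{5A}$$

By continuity, we may add $\kappa a$ to both functions, with $\kappa>0$ small. Both then have slope at least $\kappa$.

Take a small step $h$ with $t/h$ an integer. Put $\varepsilon=h^{1/3}$ and $K_\varepsilon(d)=\frac12\coth\frac{d+\varepsilon}2$. The function $K_\varepsilon$ is convex, decreasing and $\varepsilon^{-2}$-Lipschitz on $[0,\infty)$. Perform the following pair of operations $t/h$ times:

(i) convolve the image of Lebesgue measure under $y$ with $N(0,h)$, and take the quantile function of the result as the new $y$;

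(ii) replace $y(a)$ by $y(a)+hv(a)$, where

$$v(a)=\frac A2+\int_0^A\operatorname{sign}(a-a')\,K_\varepsilon\big(|y(a)-y(a')|\big)\,da'.$$

*Preservation of the order.* The relation $\preceq$ is the dispersive order, which is preserved by convolution with a log-concave density (Lewis and Thompson, 1981). This deals with (i).

For (ii), fix $a_1<a_2$ and let $d=y(a_2)-y(a_1)$. A point $a'\notin[a_1,a_2]$ contributes $K_\varepsilon(d+e)-K_\varepsilon(e)$ to $v(a_2)-v(a_1)$, where $e$ is the distance from $y(a')$ to the nearer of the two values. This contribution is nondecreasing in $e$. A point inside the interval contributes $K_\varepsilon(d_1)+K_\varepsilon(d_2)$, where $d_1+d_2=d$.

On passing from $y$ to $\tilde y$, no distance decreases. If $d$ grows by $\delta$, then $v(a_2)-v(a_1)$ falls by at most $A\varepsilon^{-2}\delta$. Thus (ii) preserves $\preceq$ when $hA\le\varepsilon^2$.

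The slope also remains at least $\kappa$. Operation (i) does not increase the supremum of a density. For (ii), compare $y$ with the function $\kappa a$, whose $v$ is increasing.

*Convergence.* The derivatives of $\psi$ of orders one to four are bounded by a constant times $A$. So (i) adds $h\psi''/2+O(h^2)$ to $\psi$.

For $a'<a$, put $d=y(a)-y(a')$, $s=\chi'(z-y(a))$ and $s'=\chi'(z-y(a'))$. Operation (ii) adds to $\psi$ the amount

$$-\frac{hA}2\psi'+h\iint_{a'<a}K_\varepsilon(d)(s'-s)\,da'\,da+O(h^2\varepsilon^{-2}).$$

Direct calculation gives

$$K_0(d)(s'-s)=\frac{s+s'}2-ss',\qquad 0\le\big(K_0(d)-K_\varepsilon(d)\big)(s'-s)\le\frac{\varepsilon}{4(d+\varepsilon)}.$$

Since $d\ge\kappa(a-a')$, the amount added is $-h\psi'^2/2+o(h)$. The error is uniform in $z$ and over all steps.

One pair of operations therefore changes $L$ to $L+hL''/2+o(h)=L*N(0,h)+o(h)$. Convolution is a contraction in the supremum norm. So the final transform converges, as $h\to0$, to $L*N(0,t)$, which is the transform of $VZ_y$. In particular, $VZ_y$ is a GGC.

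Approximate the two final functions by step functions on a common fine grid and apply Lemma 2B. Continuity of $J$ gives (5A).

Finally, let $c>0$ and approximate $Z$ by a gamma sum $Z'$. Compare $Z'+(c/M)\Gamma_M$ with $Z'+\eta\Gamma_M$, where $0<\eta<c/M$ and $c/M$ is smaller than every scale of $Z'$. Their logarithmic rates satisfy $y\preceq\tilde y$. Apply (5A), and let $M\to\infty$, $\eta M\to0$ and $Z'\to Z$. ∎

We now turn to joint laws. Let $\mathbb H$ be the open upper half-plane. Call a real polynomial $P$ in $n$ variables *admissible* if it is positive on $\mathbb R^n_+$ and has no zero in $\mathbb H^n$. By Hurwitz's theorem, its part of top degree $N$ has no zero in $\mathbb H^n$ either. So for a vector $\ell>0$,

$$P(\lambda+t\ell)=C\prod_{j=1}^N\big(t+s_j(\lambda)\big),\tag{6A}$$

with a constant $C>0$. The $s_j(\lambda)$ lie in $\mathbb H$ for $\lambda\in\mathbb H^n$, and they are positive for $\lambda\in\mathbb R^n_+$. In particular, $P$ is nondecreasing on $\mathbb R^n_+$.

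Let $\mathcal C$ be the closure, under locally uniform convergence on $\mathbb R^n_+$, of the functions $a\log(P/P(0))$ with $a>0$ rational and $P$ admissible. Products of admissible polynomials are admissible, so $\mathcal C$ is a closed convex cone.

Let $\mathcal H$ be the class of laws on $\mathbb R^n_+$ whose Laplace exponent $-\log Ee^{-\lambda\cdot Y}$ belongs to $\mathcal C$. It contains vectors of independent gamma variables and is closed under weak limits.

**Lemma 4.** *The class $\mathcal H$ is preserved by reweighting with $(\ell_0+\ell\cdot Y)^{-\gamma}$, where $\ell_0>0$, $\ell\ge0$ and $\gamma>0$.*

*Proof.* By scaling and bounded convergence, assume that $\ell_0=1$, $\ell>0$ and $\gamma$ is rational. Up to normalization, reweighting replaces the Laplace transform $L(\lambda)$ by $EL(\lambda+\Gamma_\gamma\ell)$. By bounded convergence again, it suffices to show that

$$\Psi(\lambda)=-\log E\prod_{j=1}^N\big(\Gamma_\gamma+s_j(\lambda)\big)^{-a}$$

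satisfies $\Psi-\Psi(0)\in\mathcal C$, with $s_j$ as in (6A). Replacing $(P,a)$ by $(P^k,a/k)$ leaves $\Psi$ and $A=aN$ unchanged. We can therefore make $a$ arbitrarily small, with $r=\gamma/a$ an integer.

*A random rank-one update.* For $s\in\mathbb C^N$ and $g\in\mathbb R^N_+$, let $s^+(s,g)$ be the list of eigenvalues of $\operatorname{diag}(s)+\sqrt g\sqrt g^{\,T}$. Equivalently,

$$\prod_j(t+s^+_j)=\prod_j(t+s_j)\cdot\Big(1+\sum_j\frac{g_j}{t+s_j}\Big).\tag{7A}$$

The update preserves $\mathbb H^N$. It also preserves $(0,\infty)^N$, where it does not decrease the smallest entry.

Take the $g_j$ independent with law $\Gamma_a$. This is the Dixon–Anderson construction of random matrix theory (see Forrester and Rains, 2005). Using $(1+z)^{-a}=Ee^{-z\Gamma_a}$ twice, we obtain, for $s>0$ and $t\ge0$,

$$E\prod_j(t+s_j^+)^{-a}=E\prod_j(t+\Gamma_a+s_j)^{-a},$$

with a single variable $\Gamma_a$ on the right.

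Start from $s^0=s(\lambda)$, $\lambda\ge0$, and perform $r$ independent updates. By the last identity,

$$M_k=E_\Gamma\prod_j\big(\Gamma_{(r-k)a}+s_j^k\big)^{-a},\qquad 0\le k\le r,$$

is a martingale. Here $E_\Gamma$ averages over the displayed gamma variable only, and $\Gamma_0=0$.

By (7A), $M_{k+1}$ is the product of a quantity known at step $k$ and a factor $e^{-D}$, where $0\le D\le a\sum_jg_j/\min_js_j^0$. Writing $E_k$ for conditional expectation at step $k$, we get

$$0\le\log M_k-E_k\log M_{k+1}=\log E_ke^{-D}+E_kD\le\tfrac12E_kD^2.$$

Summation over $k$ gives

$$0\le aE\log\prod_js_j^r-\Psi(\lambda)\le\frac{a\gamma A(A+1)}{2\min_js_j(\lambda)^2}.\tag{8A}$$

The right side tends to zero with $a$, locally uniformly in $\lambda$.

*Return to polynomials.* Let $B$ be a real symmetric polynomial in $N$ variables, positive on $(0,\infty)^N$ and without zeros in $\mathbb H^N$. For fixed $g$, put

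$$B_g(s)=\prod_\pi B\big(s^+(s,\pi g)\big),$$

the product being over all permutations of the entries of $g$. By (7A), $B_g$ is a polynomial in $s$, and it has all the properties required of $B$. Exchangeability gives $E\log B(s^+)=E\log B_g(s)/N!$.

Apply this $r$ times, starting from $B(s)=\prod_js_j$. We obtain

$$E\log\prod_js_j^r=(N!)^{-r}E\log B^*(s(\lambda)),$$

where $B^*$ is a random polynomial with the same properties. By symmetry and (6A), $B^*(s(\lambda))$ is an admissible polynomial in $\lambda$.

The function $\log[B^*(s(\lambda))/B^*(s(0))]$ is nonnegative and nondecreasing in $\lambda$, and it has finite expectation. This expectation belongs to $\mathcal C$, by the law of large numbers for continuous functions on compact boxes. Now (8A) shows that $\Psi-\Psi(0)\in\mathcal C$. ∎

**Lemma 5.** *If $\Sigma\in\mathcal N_n$, then the law of $Y$ belongs to $\mathcal H$, and $S_x$ is a GGC for every $x\ge0$.*

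*Proof.* Define

$$\theta_M(z)=\int_{-M}^M\log\frac{\cosh((z-s)/2)}{\cosh(s/2)}\,ds.$$

This function is even and vanishes at zero. Its second derivative increases to 1 as $M\to\infty$, so $\theta_M(z)\uparrow z^2/2$. Also $\theta_M(z)-M|z|$ is bounded for fixed $M$.

Consider, with $\xi_0=0$,

$$f_M(\xi)=\exp\Big((Q\mu)\cdot\xi-\sum_{0\le i<j\le n}c_{ij}\theta_M(\xi_i-\xi_j)\Big).$$

The network (4) is connected, since $Q$ is nonsingular. Hence $f_M$ is integrable for large $M$. After normalization it converges to the density of $N(\mu,\Sigma)$, by dominated convergence.

In terms of $Y_i=e^{\xi_i}$, with $Y_0=1$, the function $f_M$ is proportional to

$$\prod_{i=1}^nY_i^{A_i}\cdot\exp\Big(-\sum_{i<j}c_{ij}\int_{-M}^M\log\big(e^{-s/2}Y_i+e^{s/2}Y_j\big)\,ds\Big),$$

where $A_i=(Q\mu)_i+MQ_{ii}>0$ for large $M$.

Multiply this expression by $\exp(-\varepsilon\sum_{i\ge1} Y_i)$ and add $\varepsilon$ inside each logarithm. The resulting law is that of independent gamma variables, reweighted by a bounded limit of finite products of the factors in Lemma 4. It therefore belongs to $\mathcal H$. Let $\varepsilon\downarrow0$, using monotone convergence, and then let $M\to\infty$.

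For $x>0$, (6A) with $\lambda=0$ and $\ell=x$ shows that $(P(tx)/P(0))^{-a}$ is the Laplace transform of a gamma sum. So $S_x$ is a GGC. A further limit covers $x\ge0$. ∎

### Proof of Theorem 2

Unimodality and uniqueness of the mode follow from Lemma 5 and (5). To prove the inequality, absorb $\mu$ into the weights. Fix $\tau>0$ and an independent variable $V$ with $\log V\sim N(0,\tau)$.

Let $\mathcal K_n$ be the closure of $\{\Sigma\in\mathcal N_n\mid\Sigma_{ii}\le\sigma^2\text{ for all }i\}$. For $\Sigma\in\mathcal K_n$ and a probability vector $(x_0,\dots,x_n)$, consider

$$S=V\sum_{i=0}^nx_ie^{\xi_i},\qquad \xi\sim N(0,\Sigma),\quad\xi_0=0.$$

By Lemmas 5 and 3, $S$ is a GGC. The function $J(S)$ is continuous on this compact parameter set. We prove by induction on $n$ that

$$J(S)\ge\alpha_*:=\Phi\big(-\sqrt{\sigma^2+\tau}\big).\tag{9A}$$

The theorem then follows by taking $x_0=0$ and letting $\tau\to0$. The case $n=0$ is immediate.

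*A nondegenerate minimizer.* Suppose that (9A) holds for $n-1$ and fails for $n$. For small $\delta>0$, a minimizer $(\Sigma,x)$ of $J+\delta\operatorname{tr}\Sigma$ has $J<\alpha_*$.

At this point $x_1,\dots,x_n>0$, and $\operatorname{Var}(\xi_i-\xi_j)>0$ for all $0\le i<j\le n$. Otherwise we could delete or merge a coordinate and apply the induction hypothesis.

On $\mathcal N_n$, (4) implies $c_{ij}\operatorname{Var}(\xi_i-\xi_j)\le1$. The conductances therefore stay bounded along any sequence in $\mathcal N_n$ converging to $\Sigma$. It follows that $\Sigma\in\mathcal N_n$.

*Variations of the covariance.* Let $G(q)$ be the distribution function of $S$, and put $u_i=\log x_i$ for $i\ge1$. By Lemma 2A, the equation $G_{qq}(m)=0$ determines the mode as a smooth function of the parameters. By scale invariance, $J$ has an unconstrained local minimum in $u$, with $x_0$ held fixed.

Put $w_i=-(\partial G/\partial u_i)(m)>0$. Take $g\ne0$ with $w\cdot g=0$, and let $\partial_g$ denote differentiation in $u$ along $g$. Since $\partial_gG(m)=0$ and $\partial_gJ=0$, we have $\partial_gm=0$. Consequently, at $q=m$,

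$$0\le\partial_g^2J=\partial_g^2G-\frac{G_q}{G_{qqq}}\,\partial_g^2G_{qq}.$$

Now replace $\Sigma$ by $\Sigma-\varepsilon gg^T$. The Gaussian heat equation gives $\partial_\varepsilon G=-\frac12\partial_g^2G$. Hence

$$\partial_\varepsilon J=\partial_\varepsilon G-\frac{G_q}{G_{qqq}}\,\partial_\varepsilon G_{qq}=-\tfrac12\partial_g^2J\le0.$$

The trace has a strictly negative derivative. By minimality, $\Sigma-\varepsilon gg^T$ cannot belong to $\mathcal N_n$ for all small $\varepsilon>0$.

*Reduction to a path.* Define the potentials $h=\Sigma w$ and $h_0=0$. The inverse of a positive definite matrix with nonpositive off-diagonal entries is entrywise nonnegative, so $h_i>0$ for $i\ge1$.

Let $f=(f_0,\dots,f_n)\ne0$ satisfy $\sum f_i=0$ and $\sum f_ih_i=0$. Put $g=\Sigma(f_1,\dots,f_n)^T$, so that $g\neq0$ and $w\cdot g=0$. The replacement of $\Sigma$ by $\Sigma-\varepsilon gg^T$ adds $\varepsilon'(\sum f_i\xi_i)^2$ to (4), where $\varepsilon'/\varepsilon\to1$. Thus it changes $c_{ij}$ into $c_{ij}-\varepsilon'f_if_j$. Two configurations are now excluded.

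- If $h_i=h_j$ with $i\ne j$, take $f=e_i-e_j$. No conductance decreases.
- If $c_{ik}>0$ and $h_i<h_j<h_k$, write $h_j=\vartheta h_i+(1-\vartheta)h_k$ and take $f=e_j-\vartheta e_i-(1-\vartheta)e_k$. Only $c_{ik}$ decreases, and it remains positive for small $\varepsilon$.

Each case contradicts minimality. So the potentials are distinct, and only vertices with consecutive potentials are joined. After relabelling, the increments $\xi_i-\xi_{i-1}$ are independent. With $V_i=e^{\xi_i-\xi_{i-1}}$,

$$S=V\big(x_0+V_1(x_1+V_2(x_2+\cdots+V_nx_n))\big).$$

By Lemma 3, deleting $x_0$ does not increase $J$. The product $VV_1$ is again lognormal, so $x_1$ can be deleted next, and so on. We arrive at

$$J(S)\ge J(Ve^{\xi_n})=\Phi\big(-\sqrt{\tau+\Sigma_{nn}}\big)\ge\alpha_*.$$

This contradiction proves (9A). ∎

### Proof of Theorem 1

We recall the required facts on hyperbolic polynomials. A real homogeneous polynomial $H$ of degree $N$ is *hyperbolic* in direction $e$ if $H(e)\ne0$ and, for every real $z$,

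$$H(te+z)=H(e)\prod_{j=1}^N\big(t+b_j(z)\big)$$

with real $b_1(z)\ge\dots\ge b_N(z)$. Its *cone* is $\{z\mid b_N(z)>0\}$.

The polynomial is then hyperbolic in every direction of its cone, with the same cone, and each $b_j$ is nondecreasing along the cone (Gårding, 1959; see Harvey and Lawson, 2013). Every partial sum $b_1+\dots+b_k$ is convex, and the full sum is linear (Bauschke *et al.*, 2001).

*The scales as eigenvalues.* Let $P$ be admissible of degree $N$, and put $H(t,x)=t^NP(x/t)$. Neither $P$ nor its top-degree part vanishes in $\pm\mathbb H^n$, so $H$ is hyperbolic in every direction $(0,\ell)$ with $\ell>0$. By (6A), the cone contains $(1,0)$. Taking $e=(1,0)$, we obtain

$$P(tx)/P(0)=\prod_j\big(1+tb_j(x)\big).$$

For $x>0$, the $b_j(x)$ are positive, homogeneous of degree one and nondecreasing in $x$.

By Lemma 5, we can choose admissible $P_k$ and $a_k>0$ such that $a_k\log(P_k/P_k(0))$ converges to the Laplace exponent of $Y$. Let $b^k(x)$ be the eigenvalue vector of $P_k$. Put $Z_k(b)=\sum_jb_j\Gamma_{a_k}$, with an independent gamma variable in each term, and let $q^k(b)$ be its $\alpha$-quantile. For every $x>0$,

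$$Z_k(b^k(x))\to S_x\ \text{ weakly},\qquad q^k(b^k(x))\to q_\alpha(x).$$

*A region below the mode.* Fix $\alpha<\Phi(-\sigma)$ and $x^0>0$. There is an $\eta\in(0,1)$ such that, for all large $k$, we have $J(Z_k(b))>\alpha$ throughout the box

$$\mathcal B_k=\{b\mid(1-\eta)b^k(x^0)\le b\le(1+\eta)b^k(x^0)\}.$$

Otherwise there would be gamma sums with $J\le\alpha$ converging weakly to $S_{x^0}$. This would contradict Theorem 2 and the continuity of $J$.

*Local concavity.* Let $x$ and $y$ lie coordinatewise between $(1-\eta)x^0$ and $(1+\eta)x^0$. By monotonicity and homogeneity, $\mathcal B_k$ contains $b^k(x)$, $b^k(y)$ and the vectors

$$\bar b=\tfrac12\big(b^k(x)+b^k(y)\big),\qquad \hat b=b^k\big(\tfrac12(x+y)\big).$$

Lemma 1A gives

$$q^k(\bar b)\ge\tfrac12\big(q^k(b^k(x))+q^k(b^k(y))\big).$$

The partial sums of $\hat b-\bar b$ are nonpositive, and the full sum is zero. On the segment from $\bar b$ to $\hat b$, the entries stay in decreasing order. By Lemma 1B, the derivatives $\partial q^k/\partial b_j$ are nondecreasing in $j$ along this segment. Summation by parts therefore gives $q^k(\hat b)\ge q^k(\bar b)$.

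Letting $k\to\infty$, we obtain

$$q_\alpha\big(\tfrac12(x+y)\big)\ge\tfrac12\big(q_\alpha(x)+q_\alpha(y)\big).$$

Thus the continuous function $q_\alpha$ is concave near every point of the open orthant, and hence on the whole open orthant. Continuity in $x$ and $\alpha$ extends the conclusion to $\mathbb R^n_+$ and to $\alpha=\Phi(-\sigma)$. ∎
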